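# A Key-Rate Theorem for Lossless Sensor Design Against Attackers with Unknown Control Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who takes over a control loop both reads the sensor and drives the plant. A public linear-plus-noise signaling rule can keep information from this attacker only by keeping it from the controller too. We ask how much secret key is needed to avoid this loss. The plant is linear with nondegenerate Gaussian noise. The encoder is any causal rule from which the key holder recovers each measurement exactly and without delay. The attacker sees only the encoded signals, but may apply arbitrary inputs. Under perfect measurements, we show that a log-determinant program gives the key entropy needed to cap the covariance of the attacker's state estimate, up to a small slack in the cap and explicit correction terms. We deduce a closed form for the least key rate that leaves every attacker with nearly the open-loop estimation error. For a fully actuated plant, this rate is the sum of $\log(1/|\lambda|)$ over the *stable* eigenvalues $\lambda$. The same formula holds under noisy measurements that the input can steer freely, given detectability and a controllable innovations model.

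## I. Introduction

An attacker needs state information to pursue a control objective, so the sensor can serve as a defense. Sayin and Başar [1] developed this idea for linear quadratic Gaussian (LQG) systems. Their sensor announces a linear-plus-noise signaling rule that minimizes the worst damage over a finite list of attacker objectives. They showed that a chain of linear matrix inequalities describes exactly which covariances the receiver's state estimate can have.

The controller receives the same signals as the attacker, and therefore pays for this defense. In the perfect-measurement example of [1], the reported cost without an attack nearly doubles. We show in Proposition 1 that, for a broad class of multi-input plants, a long enough list of objectives forces the robust sensor to be almost silent. A secret key could give the controller every measurement while leaving the attacker uninformed. *How long must that key be?*

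Secret encoders have been studied from several directions. Miao et al. [2] use a secret invertible coding matrix to expose injected data. They note that an attacker can learn the matrix, and they propose a heuristic schedule for replacing it. Yamamoto [3] and Schieler and Cuff [4] relate key rate to an eavesdropper's distortion for memoryless sources and block codes. Tanaka et al. [5] obtain a log-determinant program for privacy in LQG control without a key.

The closest results concern passive eavesdroppers on linear plants. Agarwal et al. [6] show that one secret bit gives the largest possible mean-square error when the trajectory has a symmetric distribution: the sensor sends either the trajectory or its mirror image. The state-secrecy codes of Tsiamis, Gatsis and Pappas [7] drive the eavesdropper's information matrix to its open-loop limit once it misses one real-valued packet.

Neither result answers our question. An attacker who holds the actuator learns the mirroring bit by pushing the plant and watching which way the signal moves. A missed real-valued packet amounts to infinitely many secret bits. To our knowledge, the key required against such an attacker has not been determined. Appendix A makes the comparison precise.

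Our contributions concern lossless encoders, nondegenerate Gaussian noise, and attackers with unrestricted inputs and no side information.

- Under perfect measurements, we write the inequalities of [1] for an augmented state and attach a log-determinant cost. This cost is a lower bound on the key entropy of every measurable encoder, and it is nearly attained (Theorem 1).
- We compute the key rate needed to blind every attacker (Theorem 2). For a fully actuated plant with state matrix $A$, it is
$$\sum_{i:\,|\lambda_i(A)|<1}\log\frac1{|\lambda_i(A)|}.$$
The data-rate theorem [8] charges $\log|\lambda_i|$ of channel capacity for each unstable mode. The key is charged for the stable modes instead.
- For stable plants with perfect measurements, we find the exact tradeoff between key rate and guaranteed estimation error (Corollary 1). We also extend the two theorems to a class of noisy or partial measurements (Corollary 2).

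Section II formulates the problem. Sections III and IV treat perfect and imperfect measurements. Section V gives examples, and Section VI concludes. Proofs are in the appendices.

*Notation:* A prime denotes transposition and $\dagger$ the Moore–Penrose inverse. We write $x_{1:k}$ for $(x_1,\dots,x_k)$. Entropy, differential entropy and mutual information are $\mathsf H$, $\mathsf h$ and $\mathsf I$, in nats. An empty matrix has determinant $1$, and $\log 0=-\infty$.

## II. Problem Formulation

For $k=1,\dots,\kappa$, let
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
where $x_k\in\mathbb R^m$, $u_k\in\mathbb R^r$ and $y_k\in\mathbb R^n$. The vectors $x_1,w_k,v_k$ are independent, centered and Gaussian, with covariances $\Sigma_1,\Sigma_w,\Sigma_v$. Throughout, $\Sigma_1\succ O$, $\Sigma_w\succ O$, and $B$ has full column rank. Measurements are *perfect* if $y_k=x_k$.

The state and measurement under zero input are $x_k^o$ and $y_k^o$. We set $\Sigma_k^o=\operatorname{cov}\{x_k^o\}$.

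### A. Defense Model

The sensor and the controller share a finite-valued key $j$, independent of the initial state and the noise. An *encoder* produces $s_k$ as a measurable function of $j$, $y_{1:k}$ and private randomness. Signals may lie in any standard Borel space.

The encoder is *lossless* if there are measurable decoders that recover $y_k$ from $(j,s_{1:k})$ almost surely, under every input policy. The controller then attains its optimal LQG cost.

It suffices to require exact recovery in normal operation. Indeed, if measurements are perfect or $\Sigma_v\succ O$, each $y_k$ has an everywhere positive density given the past. The law of $(j,y_{1:\kappa},s_{1:\kappa})$ therefore has the same null sets under all policies.

### B. Attack Model

As in the game of [1], the attacker replaces the controller and observes only the signals. It knows the plant and the encoder, but not the key. An *attack* is a measurable policy $u_k=\gamma_k(\varrho,s_{1:k})$, where $\varrho$ is private randomness. Let $\mathcal I_k$ be the information $(\varrho,s_{1:k})$, and put
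$$H_k=\operatorname{cov}\{\mathbb E\{x_k^o\mid\mathcal I_k\}\}.$$
The attacker knows $x_k-x_k^o$, so its error covariance for the actual state is $\Sigma_k^o-H_k$.

An attacker of type $\omega$ has weights $Q^\omega\succeq O$ and $R^\omega\succ O$, and minimizes
$$\sum_{k=1}^\kappa \mathbb E\|x_{k+1}\|^2_{Q^\omega}+\mathbb E\|u_k\|^2_{R^\omega}.$$
The system's cost has the same form with weights $Q,R$. Under attack, only its state term counts.

### C. Game Model

The sensor commits to an encoder, and the attack is chosen afterwards.

**Definition.** An encoder *enforces the cap* $\bar S=(\bar S_1,\dots,\bar S_\kappa)$ if $H_k\preceq\bar S_k$ for every $k$ and every attack. Let $\mathsf K(\bar S)$ be the infimum of $\mathsf H(j)$ over lossless encoders that enforce $\bar S$. An encoder is *$\epsilon$-blinding* if it enforces $\bar S_k=\epsilon\Sigma_k^o$. We write $\mathsf K_\kappa(\epsilon)$ for the corresponding infimum.

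Blinding protects against all objectives at once.

**Lemma 1.** *If $H_k\preceq\epsilon\Sigma_k^o$ for all $k$ under some policy, then for every $Q^\omega\succeq O$,*
$$\sum_k\mathbb E\|x_{k+1}\|^2_{Q^\omega}\ge(1-\epsilon)\sum_k\operatorname{Tr}\{Q^\omega\Sigma^o_{k+1}\}.$$
*If type $\omega$ weakly prefers this policy to zero input, then*
$$\sum_k\mathbb E\|u_k\|^2_{R^\omega}\le\epsilon\sum_k\operatorname{Tr}\{Q^\omega\Sigma^o_{k+1}\}.$$

The robust rule of [1] is a public linear-plus-noise rule that minimizes the system's largest cost over the controller and a finite type set $\Omega$. When little is known about the objective, it can be forced to blind the controller as well.

**Proposition 1 (Public Rules Fall Silent).** *Suppose that measurements are perfect, $A$ is invertible, $r\ge2$ and $Q\succ O$. For every $\kappa$ and $\epsilon>0$, there is a finite $\Omega$ for which every robust rule has $H_k\preceq\epsilon\Sigma_k^o$ for all $k$.*

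By Lemma 1, the controller then incurs at least $1-\epsilon$ times its open-loop cost.

## III. Keyed Sensor Design Framework

In this section, measurements are perfect. We first separate the noise that an input can imitate from the noise that it cannot. Let
$$F=B(B'\Sigma_w^{-1}B)^{-1/2},$$
and choose $G$ so that $\Sigma_w^{-1/2}[F\ \ G]$ is orthogonal. For $k\ge2$, write $w_{k-1}=Fd_k+Gg_k$. Then
$$x_k-Ax_{k-1}=F(d_k+b_k)+Gg_k,\qquad b_k=(B'\Sigma_w^{-1}B)^{1/2}u_{k-1}.$$
For $k=1$, let $g_1=\Sigma_1^{-1/2}x_1$, with $d_1$ and $b_1$ empty. With $\xi_k=x_k^o$, the model has three properties.

- **(P1)** We have $\xi_k=A\xi_{k-1}+F_kd_k+G_kg_k$ and $\xi_0=0$. All the $d_k\in\mathbb R^{r_k}$ and $g_k$ are independent standard Gaussian vectors.
- **(P2)** The vectors $y_{1:k}$ and $(d+b,g)_{1:k}$ are fixed linear functions of each other.
- **(P3)** Each $b_k$ is linear in $u_{1:k-1}$, and every sequence $b_{1:\kappa}$ is produced by some input sequence.

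Propositions 2 and 3 use only these properties.

Let $X_k=\operatorname{cov}\{\xi_k\}$. The augmented state $z_k=(\xi_k,d_k)$ has covariance
$$\bar X_k=\begin{bmatrix}X_k&F_k\\F_k'&I\end{bmatrix}.$$
Let $\bar\Psi$ be the compact convex set of sequences $Z=(Z_1,\dots,Z_\kappa)$ with
$$\bar X_k\succeq Z_k=\begin{bmatrix}S_k&M_k\\M_k'&V_k\end{bmatrix}\succeq\begin{bmatrix}AS_{k-1}A'&O\\O&O\end{bmatrix},\qquad S_0=O.\tag{1}$$
These are the inequalities of [1, Proposition 1], written for $z_k$. Define the convex function
$$\Lambda(Z)=-\frac12\sum_{k=1}^\kappa\log\det V_k .$$
Each summand is nonnegative because $V_k\preceq I$.

A simple attack gives the lower bound. The *white probe of power $\sigma^2$* draws independent $b_k\sim\mathcal N(0,\sigma^2I)$ and applies inputs that produce them.

**Proposition 2 (A Necessary Condition).** *Apply the white probe of power $\sigma^2>0$ to any lossless encoder, and let $\alpha=\sigma^2/(1+\sigma^2)$. The matrices $Z_k=\operatorname{cov}\{\mathbb E\{z_k\mid\mathcal I_k\}\}$ satisfy (1) with $S_k=H_k$, and*
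$$\mathsf H(j)\ge-\frac12\sum_{k=1}^\kappa\log\det\big((1-\alpha)I+\alpha V_k\big).\tag{2}$$

**Proposition 3 (A Sufficient Condition).** *Let $Z\in\bar\Psi$ have $\Lambda(Z)<\infty$. Let $\epsilon\in(0,1)$ and $\tau=6\log(6m\kappa/\epsilon)$. Some lossless encoder enforces the cap $S_k+\epsilon X_k$ with a uniform key satisfying*
$$\mathsf H(j)\le\big(\sqrt{\Lambda(Z)}+\sqrt\tau\big)^2+\tau+1.$$

This encoder has the form
$$s_k=\Big(\big[L(d+b)+L^gg+L^\theta\theta\big]_k,\ \ \Phi(g_k)+\phi_k \bmod 1\Big).\tag{3}$$
Here $L,L^g,L^\theta$ are block lower triangular matrices computed from $Z$, and $\Phi$ is the standard normal distribution function, applied entrywise. The key selects the sequences $(\theta,\phi)$ from a public list. The input only shifts the signal by an amount that does not depend on the key, so probing reveals nothing extra.

**Theorem 1 (Equivalence Result).** *Suppose that measurements are perfect. For a cap with $\bar S_k\succeq O$, let*
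$$\mathsf L(\bar S)=\min\{\Lambda(Z):\ Z\in\bar\Psi,\ S_k\preceq\bar S_k\text{ for all }k\}.$$
*With $\epsilon$ and $\tau$ as in Proposition 3,*
$$\mathsf K(\bar S)\ge\mathsf L(\bar S),\qquad \mathsf K(\bar S+\epsilon X)\le\Big(\sqrt{\mathsf L(\bar S)}+\sqrt\tau\Big)^2+\tau+1 .$$

For blinding, the program can be solved in the limit. No stability or invertibility of $A$ is needed.

**Theorem 2 (The Key Rate).** *Suppose that measurements are perfect. The limit $Y=\lim_k(\Sigma_k^o)^{-1}$ exists. If $\epsilon_\kappa\to0$ and $\log(1/\epsilon_\kappa)=o(\kappa)$, then*
$$\lim_{\kappa\to\infty}\frac{\mathsf K_\kappa(\epsilon_\kappa)}\kappa=\mathcal R^*:=-\frac12\log\det(I-F'YF)\in[0,\infty].\tag{4}$$
*Moreover, counting eigenvalues with multiplicity,*
$$\mathcal R^*\le\sum_{i:\,|\lambda_i(A)|<1}\log\frac1{|\lambda_i(A)|},\tag{5}$$
*with equality if $B$ is invertible.*

*Remark 1 (Weak Probes).* Attaining (4) in the lower bound uses probes of unbounded power, but weak probes already matter. Suppose that $H_k\preceq\epsilon_\kappa\Sigma_k^o$ is required only under the white probe of a fixed power $\sigma^2$. Then (2) and inequality (11) below force a key rate of at least $-\frac12\log\det(I-\alpha F'YF)$. This is positive for every $\sigma>0$ whenever $\mathcal R^*>0$. Under zero input, one bit suffices for the whole horizon [6].

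Below $\mathcal R^*$, partial protection remains possible.

**Corollary 1 (Key Rate Versus Estimation Error).** *Suppose that measurements are perfect and $A$ has spectral radius less than one. Let $X=\lim X_k$, $\bar X=\lim\bar X_k$, $\Theta\succeq O$ and $\mathcal R>0$. Taking the supremum over lossless encoders with $\mathsf H(j)\le\kappa\mathcal R$ and the infimum over attacks,*
$$\lim_{\kappa\to\infty}\ \sup\ \inf\ \frac1\kappa\sum_{k=1}^\kappa\operatorname{Tr}\{\Theta(\Sigma_k^o-H_k)\}=D(\mathcal R),$$
*where $D(\mathcal R)$ is the maximum of $\operatorname{Tr}\{\Theta(X-S)\}$ subject to*
$$\bar X\succeq\begin{bmatrix}S&M\\M'&V\end{bmatrix}\succeq\begin{bmatrix}ASA'&O\\O&O\end{bmatrix},\qquad\log\det V\ge-2\mathcal R.\tag{6}$$

## IV. Noisy or Partial Measurements

Now let $\Sigma_v\succ O$. We assume that the input can steer all outputs after a common delay $q\ge1$:
$$CA^iB=O\ \text{ for }0\le i<q-1,\qquad\operatorname{rank}\{CA^{q-1}B\}=n.\tag{7}$$
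Every single-output plant with a nonzero transfer function satisfies (7).

We replace the state by its Kalman estimate $\xi_k=\mathbb E\{x_k^o\mid y^o_{1:k}\}$. It obeys
$$\xi_k=A\xi_{k-1}+E_k\iota_k,$$
where $\iota_k\sim\mathcal N(0,I)$ is the innovation, normalized by the symmetric inverse square root of its covariance. For $k\le q$, take $g_k=\iota_k$ and $G_k=E_k$, with $d_k$ empty. For $k>q$, take $d_k=\iota_k$ and $F_k=E_k$, with $g_k$ empty.

If $(A,C)$ is detectable, the filter's error covariance converges [9], so $E_k$ has a limit $E$.

**Corollary 2 (Imperfect Measurements).** *Suppose that $\Sigma_v\succ O$ and (7) holds. With these definitions, Propositions 2 and 3 and the bounds of Theorem 1 remain valid. If also $(A,C)$ is detectable and $(A,E)$ is controllable, then for $\epsilon_\kappa$ as in Theorem 2,*
$$\lim_{\kappa\to\infty}\frac{\mathsf K_\kappa(\epsilon_\kappa)}\kappa=\sum_{i:\,|\lambda_i(A)|<1}\log\frac1{|\lambda_i(A)|}.$$

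Under these assumptions, the rate depends on neither the noise covariances nor the delay.

## V. Illustrative Examples

All three examples have perfect measurements.

*A scalar plant.* Let $A=\lambda\in(0,1)$ and $B=\Sigma_w=\Theta=1$. Appendix H solves (6):
$$D(\mathcal R)=\frac{1-e^{-2\mathcal R}}{(1-\lambda e^{-\mathcal R})^2},\qquad0<\mathcal R\le\log\frac1\lambda.\tag{8}$$
At the right endpoint, this is the open-loop variance $1/(1-\lambda^2)$. For $\lambda=1/2$, blinding takes exactly one bit per step. Half a bit guarantees a long-run error of about $1.196$, against the open-loop value $4/3$.

*Actuator placement.* Let $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$ and $\Sigma_w=I$, so that $Y=\operatorname{diag}(1/2,1)$. If $B=(1,0)'$, blinding takes half a bit per step, although the right side of (5) is infinite. If $B=(0,1)'$, no finite rate suffices.

*The tracking system of [1].* Its augmented model has $A=\Sigma_1=\Sigma_w=I_4$ and $r=2$, so $X_k=kI$. The choice $S_k=O$, $M_k=O$, and $V_k=(1-1/k)I_2$ for $k\ge2$ satisfies (1) and has $\Lambda(Z)=\log\kappa$. Hence $O(\log(\kappa/\epsilon))$ key bits in total suffice for $\epsilon$-blinding, with no loss in normal operation.

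## VI. Concluding Remarks

We have determined the key rate at which a lossless sensor can hide the current state, in mean square, from an attacker who holds the actuator. The result covers perfect measurements and the noisy measurements of Corollary 2.

Several questions remain. Our guarantee is a cap that holds against all attacks, so it does not solve the keyed Stackelberg game for a fixed list of objectives. There, selective disclosure may be better than blinding, and the cost of probing may deter the attacker. We have not treated encoders that stop transmitting when they suspect an attack, attackers who see the controller's output, or noisy measurements outside (7). Finally, our list of keys is drawn at random for a given horizon and can be exponentially long. An explicit construction at the same rate would be useful.

## Appendix A: Novelty Relative to References [1] and [7]

The inequalities (1) and their realization by Gaussian signals come from [1]. That paper has no key, and hence no counterpart of $\Lambda$.

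When $A$ and $B$ are invertible, the linear part of our signal for $S_k=O$ with maximal $V_k$ is a time-varying form of the code in [7]. The limit $Y$ appears in [7, Proposition 1] for invertible $A$ with no eigenvalue on the unit circle. That paper has no control input, does not measure the secret it consumes, and gives no lower bound on it.

The new results are the converse for all lossless encoders, the matching finite-key construction, and the resulting rates. The converse uses Stam's inequality [10], [11]. The passage to a finite key uses Wyner's soft-covering idea [12], with the truncation that Chatterjee and Diaconis use for importance sampling [13].

## Appendix B: Proof of Lemma 1

The vector $x_{k+1}-x^o_{k+1}$ is determined by $\mathcal I_k$. The error covariance of $x_{k+1}^o$ given $\mathcal I_k$ is
$$\Sigma^o_{k+1}-AH_kA'\succeq(1-\epsilon)\Sigma^o_{k+1}.$$
This gives the first claim. The second follows because zero input costs $\sum_k\operatorname{Tr}\{Q^\omega\Sigma^o_{k+1}\}$. ∎

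## Appendix C: Proof of Proposition 1

We use three facts from [1, Section III] about public linear-plus-noise rules.

- The attainable sequences $H$ form a compact set $\Psi$.
- Type $\omega$ responds with $u_k=-K_k^\omega\mathbb E\{x_k\mid s_{1:k}\}$, where $K_k^\omega$ is its deterministic optimal gain.
- The system's resulting cost $U^\omega(H)$ is affine in $H$.

Silence gives the same cost $U_0$ for every type, including the controller. A robust rule therefore has $U^\omega(H)\le U_0$ for all $\omega\in\Omega$.

We show that every nonzero $H\in\Psi$ has $\sup_\omega U^\omega(H)=\infty$. Let $k$ be the first index with $H_k\ne O$, and choose $x\ne0$ with $xx'\preceq H_k$. All inputs before stage $k$ vanish, so
$$U^\omega(H)\ge\|(A-BK_k^\omega)x\|_Q^2 .$$
Since $r\ge2$ and $Ax\ne0$, there is a unit vector $f$ such that $Bf$ and $Ax$ are linearly independent. Given $\beta>0$, choose $c$ with $c'Ax=1$ and $c'Bf=\beta$. Set
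$$Q^\omega=cc',\qquad R^\omega=\delta ff'+I-ff'.$$

Consider the deterministic problem started from $x$ at stage $k$. Inputs along $f$ can keep $c'x_l=0$ for all $l>k$, at cost $O(\delta)$. The optimal first input $u=-K_k^\omega x$ thus satisfies $c'(Ax+Bu)\to0$ and $(I-ff')u\to0$ as $\delta\to0$. Hence $u\to-f/\beta$. Letting $\beta\to0$ proves the claim.

The open sets $\{H:U^\omega(H)>U_0\}$ therefore cover the compact set
$$\{H\in\Psi:\ \max_k\lambda_{\max}((\Sigma_k^o)^{-1}H_k)\ge\epsilon\}.$$
A finite subcover gives $\Omega$. ∎

## Appendix D: Proof of Proposition 2

The future probes $b_{k+1:\kappa}$ are independent of $(j,(d,g,b,s)_{1:k})$. We may therefore take $\mathcal I_k=(s_{1:k},b_{1:k})$. Since $(d_k,g_k)$ is independent of $\mathcal I_{k-1}$,
$$\mathbb E\{z_k\mid\mathcal I_{k-1}\}=\big(A\,\mathbb E\{\xi_{k-1}\mid\mathcal I_{k-1}\},\,0\big).$$
The covariance of a conditional mean increases with the information, which gives (1).

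Fix $k$ with $r_k\ge1$, and define
$$p_k=d_k+b_k,\qquad n_k=\frac{\sqrt{1-\alpha}}\sigma\,b_k-\sqrt\alpha\,d_k,\qquad t_k=\frac{b_k}{\sqrt\alpha}.$$
Direct calculation shows that $n_k$ is standard Gaussian, that it is independent of $p_k$, and that
$$t_k=\sqrt\alpha\,p_k+n_k .$$
Thus the attacker's own probe is a noisy observation of the sensor's reading.

Let $\mathcal C_k=(s_{1:k},b_{1:k-1})$. By (P2), $s_{1:k}$ depends on $(d_k,b_k)$ only through $p_k$. Hence $n_k$ is independent of $(j,p_k,\mathcal C_k)$. By losslessness, $(j,\mathcal C_k)$ determines $p_k$. Therefore
$$\mathsf I(j;b_k\mid\mathcal C_k)=\mathsf h(t_k\mid\mathcal C_k)-\frac{r_k}2\log(2\pi e).$$

Stam's inequality [10], [11] states that a vector $t\in\mathbb R^{r_k}$ with a smooth positive density, finite second moment and finite Fisher information matrix $J$ satisfies
$$e^{2\mathsf h(t)/r_k}\operatorname{Tr}\{J\}\ge2\pi e\,r_k.$$
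Applying it to $J^{1/2}t$, whose Fisher matrix is $I$, gives
$$\mathsf h(t)\ge\frac{r_k}2\log(2\pi e)-\frac12\log\det J .$$

Given $\mathcal C_k$, the law of $t_k$ is a finite mixture of Gaussians with covariance $I$. The gradient of its log-density is $-\mathbb E\{n_k\mid\mathcal C_k,t_k\}$. Its Fisher matrix thus has mean $\operatorname{cov}\{\mathbb E\{n_k\mid\mathcal I_k\}\}$.

Since $b_k$ is known under $\mathcal I_k$, the error covariance of $n_k$ is $\alpha(I-V_k)$. The mean Fisher matrix is therefore $(1-\alpha)I+\alpha V_k$. Concavity of $\log\det$ yields
$$\mathsf I(j;b_k\mid\mathcal C_k)\ge-\frac12\log\det\big((1-\alpha)I+\alpha V_k\big).$$
Finally, the chain rule gives
$$\mathsf H(j)\ge\mathsf I(j;s_{1:\kappa},b_{1:\kappa})\ge\sum_k\mathsf I(j;b_k\mid\mathcal C_k).\qquad∎$$

## Appendix E: Proof of Proposition 3

We first construct an encoder with a continuous key. We then replace the key distribution by a finite sample from it. Write $\Lambda=\Lambda(Z)$.

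*Part i) A Gaussian signal.* Since $\Lambda<\infty$, each $V_k$ is positive definite. Define
$$\Gamma_k=\begin{bmatrix}M_k\\V_k\end{bmatrix}V_k^{-1/2},\qquad S_k^*=AS^*_{k-1}A'+M_kV_k^{-1}M_k',\qquad S_0^*=O.$$
A Schur complement in (1) gives $M_kV_k^{-1}M_k'\preceq S_k-AS_{k-1}A'$. Thus $S_k^*\preceq S_k$ by induction.

Put $\Pi_k=\bar X_k-\operatorname{diag}(AS^*_{k-1}A',O)$. Then
$$\Pi_k-\Gamma_k\Gamma_k'=\bar X_k-\begin{bmatrix}S_k^*&M_k\\M_k'&V_k\end{bmatrix}\succeq O .$$
It follows that $\Pi_k\Pi_k^\dagger\Gamma_k=\Gamma_k$ and $\Gamma_k'\Pi_k^\dagger\Gamma_k\preceq I$. Take $\theta_k\sim\mathcal N(0,I-\Gamma_k'\Pi_k^\dagger\Gamma_k)$, independent of each other and of $(d,g)$. Starting from $\hat\xi_0=0$, set
$$a_k=\Gamma_k'\Pi_k^\dagger\begin{bmatrix}\xi_k-A\hat\xi_{k-1}\\d_k\end{bmatrix}+\theta_k,\qquad\hat\xi_k=A\hat\xi_{k-1}+M_kV_k^{-1/2}a_k .$$

Suppose that $\hat\xi_{k-1}=\mathbb E\{\xi_{k-1}\mid a_{1:k-1}\}$, with covariance $S^*_{k-1}$. The bracketed vector is then independent of $a_{1:k-1}$ and has covariance $\Pi_k$. So $a_k$ is standard Gaussian, is independent of $a_{1:k-1}$, and satisfies $\mathbb E\{z_ka_k'\}=\Gamma_k$. This proves the induction hypothesis at stage $k$.

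Unrolling the recursion gives
$$a=Ld+L^gg+L^\theta\theta$$
with block lower triangular matrices. Here $L=\mathbb E\{ad'\}$ has diagonal blocks $V_k^{1/2}$.

*Part ii) The encoder.* Let the entries of all $\phi_k$ be uniform on $[0,1)$ and independent of everything else. Put $\psi=(\theta,\phi)$ and $c_k=\Phi(g_k)+\phi_k\bmod1$, and use (3). For every fixed $\psi$, the key holder recovers $g_k$ and then $d_k+b_k$. The encoder is therefore lossless.

The signal is $s_k=(a_k+[Lb]_k,c_k)$, and the attacker knows $b_{1:k}$ before receiving it. By induction, $\mathcal I_k$ is equivalent to $(\varrho,a_{1:k},c_{1:k})$. The sequence $(a,c)$ is a function of $(d,g,\psi)$ alone. Hence, for any distribution of $\psi$ independent of $(d,g)$ and for every attack,
$$H_k=\operatorname{cov}\{\mathbb E\{\xi_k\mid a_{1:k},c_{1:k}\}\}.$$

*Part iii) The likelihood ratio.* Fix $k$ and write $o=(a,c)_{1:k}$. Under the continuous key, $c$ is independent of $(d,g,\theta)$. Thus $\mathbb E\{\xi_k\mid o\}=\hat\xi_k$, and the law $\nu$ of $o$ is a product of standard Gaussian and uniform laws.

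Given $\psi$, the vector $c_{1:k}$ is still uniform and determines $g_{1:k}$. Given both, $a_{1:k}$ is a translate of $L_{(k)}d_{1:k}$, where $L_{(k)}$ is the leading part of $L$. The conditional density $\rho(\psi,o)$ of $o$ with respect to $\nu$ therefore satisfies
$$\log\rho=-\log\det L_{(k)}+\tfrac12\big(\|a_{1:k}\|^2-\|d_{1:k}\|^2\big),$$
and $-\log\det L_{(k)}\le\Lambda$.

The matrix $L_{(k)}$ is the cross-covariance of two standard Gaussian vectors, so its singular values $\ell_i$ lie in $(0,1]$. Rotate both vectors to the singular bases and factor each difference of squares. This shows that the quadratic term has the law of
$$\sum_i\sqrt{1-\ell_i^2}\;\chi_i\tilde\chi_i,$$
where all $\chi_i,\tilde\chi_i$ are independent standard normals.

For $t\in[0,1]$, the weighted arithmetic–geometric mean inequality gives $1-t^2(1-\ell_i^2)\ge\ell_i^{2t^2}$. Consequently, under the joint law of $(\psi,o)$,
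$$\mathbb E\rho^t\le e^{t\Lambda}\prod_i\big(1-t^2(1-\ell_i^2)\big)^{-1/2}\le e^{(t+t^2)\Lambda}.$$
Let $T=(\sqrt\Lambda+\sqrt\tau)^2$. Markov's inequality with $t=\min\{1,\sqrt{\tau/\Lambda}\}$ yields
$$\mathbb P\{\rho>e^T\}\le e^{-\tau}.\tag{9}$$

*Part iv) A finite list.* Draw a list $\mathcal B=(\psi^1,\dots,\psi^N)$ of independent copies of $\psi$, with $N=\lceil e^{T+\tau}\rceil$. Use $\psi^j$, where $j$ is uniform. Averaged over the list, the law of $(\psi^j,d,g)$ is unchanged.

Normalize by $\Omega_k=(X_k^\dagger)^{1/2}$, setting
$$\hat\zeta=\Omega_k\hat\xi_k,\qquad\zeta=\Omega_k(\xi_k-\hat\xi_k),\qquad\mu=\mathbb E\{\zeta\mid o,\mathcal B\}.$$
Both $\hat\zeta$ and $\zeta$ are centered Gaussian with covariance at most $I$. The first is a function of $o$. The second is a function of the key value and $o$, by losslessness.

Fix a coordinate $i$ and put $f(\psi,o)=\rho(\psi,o)\zeta_i(\psi,o)$. Part iii) shows that $\mathbb E_\psi f(\psi,o)=0$ for $\nu$-almost every $o$. Given the list, $o$ has density $N^{-1}\sum_l\rho(\psi^l,o)$, so Bayes' rule gives
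$$\mathbb E|\mu_i|=\int\mathbb E_{\mathcal B}\Big|\frac1N\sum_{l=1}^Nf(\psi^l,o)\Big|\,d\nu(o).$$

Split $f$ according to whether $\rho\le e^T$, and center both parts in $\psi$. Bound the first part through its variance and the second through its absolute mean. By Cauchy–Schwarz and (9),
$$\mathbb E|\mu_i|\le\Big(\frac{e^T\,\mathbb E\zeta_i^2}N\Big)^{1/2}+2\,\mathbb E\big\{|\zeta_i|\,\mathbf 1_{\rho>e^T}\big\}\le3e^{-\tau/2}.$$
Also, $\mathbb E\mu_i^4\le\mathbb E\zeta_i^4\le3$. Hölder's inequality then gives
$$\mathbb E\mu_i^2\le(\mathbb E|\mu_i|)^{2/3}(\mathbb E\mu_i^4)^{1/3}\le3e^{-\tau/3}.\tag{10}$$

*Part v) Choosing the list.* The attacker's normalized estimate is $\hat\zeta+\mu$. For a given list,
$$\Omega_k(H_k-S_k^*)\Omega_k=\Big(\mathbb E\{\hat\zeta\hat\zeta'\mid\mathcal B\}-\mathbb E\{\hat\zeta\hat\zeta'\}\Big)+\mathbb E\{\hat\zeta\mu'+\mu(\hat\zeta+\mu)'\mid\mathcal B\}.$$
The first term is an average of $N$ independent centered matrices. Its expected Frobenius norm is at most
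$$(\mathbb E\|\hat\zeta\|^4/N)^{1/2}\le\sqrt3\,m\,e^{-\tau/6}.$$
Both $\mathbb E\|\hat\zeta\|^2$ and $\mathbb E\|\hat\zeta+\mu\|^2$ are at most $m$. By (10), the second term has expected norm at most $2\sqrt3\,m\,e^{-\tau/6}$.

The total is less than $6me^{-\tau/6}=\epsilon/\kappa$. Summing over $k$, we find one list for which all $\kappa$ norms are at most $\epsilon$. The ranges of $H_k$ and $S_k^*$ lie in that of $X_k$, so
$$H_k\preceq S_k^*+\epsilon X_k\preceq S_k+\epsilon X_k .$$
Finally, $\log N\le T+\tau+1$. ∎

## Appendix F: Proof of Theorem 1

Let a lossless encoder enforce $\bar S$. Apply Proposition 2 and take a limit point $Z\in\bar\Psi$ as $\sigma\to\infty$. It has $S_k\preceq\bar S_k$ and $\prod_k\det V_k\ge e^{-2\mathsf H(j)}$. This proves the lower bound.

For the upper bound, we may assume that $\mathsf L(\bar S)<\infty$. Apply Proposition 3 to a minimizer. ∎

## Appendix G: Proof of Theorem 2

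Let the columns of $U$ be a basis of the invariant subspace of $A'$ belonging to eigenvalues of modulus less than one. Define $A_s$ by $U'A=A_sU'$.

**Lemma 2.** *Let $X_k=AX_{k-1}A'+W_k$, where $X_0=O$, $W_k\succeq O$ and $W_k\to W$. Suppose that $(A,W^{1/2})$ is controllable, and let $X_s$ solve $X_s=A_sX_sA_s'+U'WU$. Then $X_k\succeq cI$ for some $c>0$ and all large $k$, and*
$$X_k^{-1}\to Y=UX_s^{-1}U',\qquad\det(I-YW)=(\det A_s)^2 .$$

*Proof.* For each fixed $l$ and $k\ge l$,
$$X_k\succeq\sum_{i<l}A^iW_{k-i}(A')^i\longrightarrow\sum_{i<l}A^iW(A')^i .$$
Taking $l=m$ gives the lower bound. Stability of $A_s$ gives $U'X_kU\to X_s$, so $X_s\succ O$.

Fix $x$, and use
$$x'X_k^{-1}x=\max_f\,(2f'x-f'X_kf).$$
Restricting $f$ to the range of $U$ gives $\liminf x'X_k^{-1}x\ge x'Yx$.

The maximizers $f_k=X_k^{-1}x$ are bounded, and so is $f_k'X_kf_k=f_k'x$. Pass to a subsequence that attains the limit superior and along which $f_k\to f$. Then
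$$\sum_{i\ge0}\|W^{1/2}(A')^if\|^2\le\liminf f_k'X_kf_k<\infty.$$
Controllability implies $(A')^if\to0$. Thus $f=U\beta$ for some $\beta$, and the series equals $\beta'X_s\beta$. The limit superior is therefore at most $2\beta'U'x-\beta'X_s\beta\le x'Yx$.

Finally,
$$\det(I-YW)=\frac{\det(X_s-U'WU)}{\det X_s}=(\det A_s)^2 .\qquad∎$$

Put $\Delta_k=I-F_k'X_k^\dagger F_k$, the error covariance of $d_k$ given $\xi_k$. Lemma 2 with $W=\Sigma_w$ gives $\Delta_k\to\Delta:=I-F'YF$.

*Lower bound.* Let $Z\in\bar\Psi$ have $S_k\preceq\epsilon X_k$ at stage $k$, with $\epsilon\le1$. For a unit vector $x$, put $f=X_k^\dagger F_kx$. Apply the triangle inequality for the seminorm of $Z_k$ to $(0,x)=(-f,x)+(f,0)$. Since $Z_k\preceq\bar X_k$ and $f'X_kf\le1$, we obtain
$$\sqrt{x'V_kx}\le\sqrt{x'\Delta_kx}+\sqrt\epsilon .$$
Hence
$$V_k\preceq\Delta_k+3\sqrt\epsilon\,I.\tag{11}$$
By Theorem 1, for every $\delta>0$,
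$$\liminf_\kappa\frac{\mathsf K_\kappa(\epsilon_\kappa)}\kappa\ge-\frac12\log\det(\Delta+\delta I).$$
Let $\delta\to0$.

*Upper bound.* We may assume that $\Delta\succ O$. The sequences $\operatorname{diag}(O,\Delta_k)$ and $\bar X_k$ both belong to $\bar\Psi$. With $\epsilon=\epsilon_\kappa/2$, so does
$$Z_k=(1-\epsilon)\operatorname{diag}(O,\Delta_k)+\epsilon\bar X_k .$$
It has $S_k=\epsilon X_k$, $V_k\succeq\Delta_k$ and $V_k\succeq\epsilon I$. Only finitely many $\Delta_k$ are singular, so
$$\Lambda(Z)\le\kappa\mathcal R^*+o(\kappa)+O(\log(1/\epsilon)).$$
Proposition 3, with $\tau=o(\kappa)$, completes the proof of (4).

For (5), note that $FF'\preceq\Sigma_w$, with equality when $B$ is invertible. Also, $Y^{1/2}\Sigma_wY^{1/2}\preceq I$, since $X_k\succeq\Sigma_w$ for $k\ge2$. Therefore
$$\det\Delta=\det(I-Y^{1/2}FF'Y^{1/2})\ge\det(I-Y\Sigma_w)=(\det A_s)^2,$$
with equality when $B$ is invertible. ∎

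## Appendix H: Proofs of Corollary 1 and Formula (8)

*Upper bound.* Given an encoder within the budget, take the limit point $Z$ of Appendix F. It has $\Lambda(Z)\le\kappa\mathcal R$. The infimum over attacks is at most $\kappa^{-1}\sum_k\operatorname{Tr}\{\Theta(X_k-S_k)\}$.

The $Z_k$ are bounded uniformly in $k$ and $\kappa$. Average (1) over $k\ge2$ and use concavity of $\log\det$. Every limit point of these averages as $\kappa\to\infty$ satisfies (6), which gives the upper bound $D(\mathcal R)$.

*Lower bound.* Put $\bar P_k=\bar X_k-Z_k$, with upper left block $P_k$. For $k\ge2$, condition (1) reads
$$O\preceq\bar P_k\preceq\operatorname{diag}(AP_{k-1}A',O)+\begin{bmatrix}\Sigma_w&F\\F'&I\end{bmatrix}.$$
Let $\bar P$ and $P$ correspond in the same way to a maximizer of (6). They satisfy the stationary form of this condition. Stability gives $S\succeq O$, so $P\preceq X$.

Fix $\delta\in(0,1/2)$, and choose $k_0$ with $(1-\delta)X_{k_0}\succeq(1-2\delta)X$. Set
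$$\bar P_k=\begin{cases}(1-\delta)\bar X_k,&k\le k_0,\\(1-2\delta)\bar P,&k>k_0.\end{cases}$$
This sequence is feasible. For $k>k_0$ it has $V_k=(1-2\delta)V+2\delta I$, so $\Lambda(Z)\le(1-2\delta)\kappa\mathcal R+O(1)$.

For large $\kappa$, Proposition 3 with $\epsilon=\delta$ meets the key budget. It guarantees an error covariance of at least $(1-2\delta)P-\delta X_k$ for $k>k_0$. Let $\kappa\to\infty$ and then $\delta\to0$. ∎

*The scalar case.* Write $\cos\vartheta=e^{-\mathcal R}\ge\lambda$, with $\vartheta\in(0,\pi/2)$. In the coordinates $(\xi-d,d)$, the stationary condition places the error covariance between $O$ and $\operatorname{diag}(\lambda^2P,1)$. Thus $P>0$ is feasible exactly when some symmetric matrix $\Xi$ satisfies
$$P=x'\Xi x,\qquad x=(\lambda\sqrt P,1)',\qquad O\preceq\Xi\preceq I,\qquad\Xi_{22}\le\sin^2\vartheta.$$

Let $f=(\cos\vartheta,\sin\vartheta)'$. Then
$$x=\frac{\lambda\sqrt P}{\cos\vartheta}\,f+\big(1-\lambda\sqrt P\tan\vartheta\big)(0,1)'.$$
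Both coefficients are nonnegative, because $P\le1/(1-\lambda^2)$ and $\cos\vartheta\ge\lambda$. The triangle inequality for the seminorm of $\Xi$ gives
$$\sqrt P\le\lambda\sqrt P\cos\vartheta+\sin\vartheta.$$
Equality is attained with $\Xi=ff'$, which proves (8). ∎

## Appendix I: Proof of Corollary 2

The map from $y^o_{1:k}$ to $\iota_{1:k}$ is linear, causal and invertible. Applied to the actual measurements, it produces $\iota_k+b_k$, with $b_k$ linear in past inputs.

By (7), $b_k=0$ for $k\le q$. For $k>q$, it depends only on $u_{1:k-q}$, and the coefficient of $u_{k-q}$ has full row rank. Properties (P1)–(P3) follow.

Under any attack, $\mathcal I_k$ is a function of $y^o_{1:k}$, the key, and the private randomness of the two parties. The error $x_k^o-\xi_k$ is independent of all of these. Hence $\mathbb E\{x_k^o\mid\mathcal I_k\}=\mathbb E\{\xi_k\mid\mathcal I_k\}$, and Appendices D–F apply unchanged.

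Under the further assumptions, Lemma 2 applies with $W=EE'$. It gives $\Delta_k\to\Delta=I-E'YE$, with $\det\Delta=(\det A_s)^2$.

The filter error $\Sigma_k^o-X_k$ is bounded, and $X_k\succeq cI$ for large $k$. Thus $X_k\preceq\Sigma_k^o$ for all $k$, and $\Sigma_k^o\preceq c_1X_k$ for some $c_1$ and all large $k$.

The first comparison transfers the upper bound of Appendix G. The second gives (11) at all large $k$, with $c_1\epsilon_\kappa$ in place of $\epsilon$. The finitely many remaining terms of $\Lambda$ are nonnegative, so the lower bound transfers as well. ∎
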